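# The Worst Agent Does Not Lead the Pack: Finite-Time and Minimax Rates for Distributed SGD with Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for distributed learning from Markovian data are governed by the agent that mixes most slowly. Hu, Ma and Eun showed that all agents count equally in the central limit theorem, and asked for a finite-time theory that distinguishes them. We give such a theory. For smooth convex losses we determine the minimax rate, up to universal constants, for every number $N$ of agents, every horizon, and every profile of mixing times and noise levels. This includes horizons at which no agent has mixed. Noise contributions add in squares, and the largest mixing time enters only after division by $N$. Unified Distributed SGD (UD-SGD) attains this rate. Our upper bound covers arbitrary independent sampling processes and general communication patterns, and does not assume bounded iterates. For strongly convex losses we identify the error at every finite time, to first order, as a sum of independent contributions of the agents. For nonconvex losses we prove an agent-wise bound and show that the division by $N$ fails.

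## 1 Introduction

Consider $N$ agents that minimize $f=\frac1N\sum_i f_i$, where $f_i(\theta)=\mathbb E_{X\sim\pi_i}F_i(\theta,X)$ and $\pi_i$ is a distribution on a finite private dataset $\mathcal X_i$. Agent $i$ sees a stream of samples $X^i_0,X^i_1,\dots$, produced for example by a random walk or by shuffling. From a common point $\theta_0$, UD-SGD iterates
$$\theta^i_{n+1}=\sum_{j=1}^N W_n(i,j)\big(\theta^j_n-\gamma\nabla F_j(\theta^j_n,X^j_n)\big),\tag{1}$$
with doubly stochastic matrices $W_n$. Special cases include decentralized SGD, local SGD and time-varying topologies [1, 2]. We write $\theta_n=\frac1N\sum_i\theta_n^i$.

**Asymptotic vs. Finite-Time Analysis:** Hu, Ma and Eun [1] proved a central limit theorem (CLT) for UD-SGD with decreasing steps, assuming that the iterates stay bounded. Its covariance is $N^{-2}\sum_i\mathbf V_i$, where $\mathbf V_i$ reflects the sampler of agent $i$ alone. The finite-time results in Table 1 instead describe all agents by a single mixing parameter. A finite-time bound that separates the agents is posed as an open problem in [1].

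The CLT does not settle this problem. It sends time to infinity with the agents fixed, so the slowest agent could still dominate at every practical horizon.

*Table 1: Dependence of known guarantees on the agents' samplers.*

| Reference | Analysis | Dependence on sampling |
|---|---|---|
| [2] | Finite-time | i.i.d. only |
| [3, 4, 5] | Finite-time | One mixing rate for all agents |
| [6, 7] | Finite-time | Slowest agent |
| [8] | Finite-time | Pseudo-spectral gap of the joint chain |
| [1] | Asymptotic | Each agent |
| This paper | Finite-time and minimax | Each agent, at every horizon |

**Limitations of Mixing-Time Arguments:** The usual proof conditions on the iterate one mixing time earlier. The iterate must barely move in between, which ties the step size to the slowest chain. For one agent with strongly convex samples, Even [9] avoids this restriction at the cost of a condition-number factor. See [10] for single-chain lower bounds.

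We use a different comparison. The iterate may move far during one agent's mixing time, but that agent's influence on it carries a factor $1/N$. We therefore rerun the algorithm with one agent's recent samples replaced.

The ingredients have precedents. Stability of convex SGD is due to [12], with decentralized versions in [13, 5]. Stability was applied to dependent data in [14], and a swap coupling was used for shuffling in [15]. That many independent trajectories can substitute for mixing was shown for linear regression in [11]. Averages also replace maxima for heterogeneous computation times in [20].

**Contributions:**

- We bound the error of UD-SGD on convex losses, for arbitrary independent streams, by a sum of one term per agent (Theorem 3.2).
- Suppose each agent sees $T$ samples of a stationary chain with mixing time $m_i$ and gradient variance $\sigma_i^2$ at the optimum. For $L$-smooth convex losses and initial distance $D$, the minimax excess risk over all estimators is of order
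$$\min\Bigg\{LD^2,\ \ \frac DN\sqrt{\sum_i s_i\sigma_i^2}+\frac{LD^2}{N}\max_i s_i\Bigg\},\qquad s_i=\min\Big\{1,\frac{m_i}T\Big\},\tag{2}$$
and UD-SGD attains it (Theorem 3.4). This is the main result.
- We prove a two-sided, finite-time counterpart of the covariance formula of [1] (Theorem 3.5).
- Without convexity, fast agents add in squares and slow agents add linearly (Theorem 3.6). The linear term is unavoidable for UD-SGD (Proposition 3.7).

## 2 Preliminaries

**Basic Notations:** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. A bar denotes the average over agents, and $J=\mathbf 1\mathbf 1^T/N$. We write $X_{0:k}=(X_0,\dots,X_k)$. The letters $C,c$ denote positive universal constants.

**Model Description:** The horizon is $T$, and the step size $\gamma$ is constant.

**Assumption 2.1 (Losses).** Every $F_i(\cdot,x)$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. The function $f$ has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$.

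The case $\mu=0$ is plain convexity. No similarity between the $f_i$ is assumed.

**Assumption 2.2 (Independence).** The streams $X^1,\dots,X^N$ and the matrices $W_0,W_1,\dots$ are mutually independent.

Within a stream, any dependence is allowed.

**Assumption 2.3 (Communication).** The $W_n$ are nonnegative and doubly stochastic. For some $t_W\ge1$, all $k<n$ and all $u\perp\mathbf 1$,
$$\|W_{n-1}\cdots W_ku\|_2\le2e^{-(n-k)/t_W}\|u\|.$$

Suppose that, as in [1], agents aggregate at least every $K$ steps, and that $\mathbb E[W^TW]-J$ has spectral norm at most $C_1<1$ at each aggregation. Then the assumption holds with $t_W=2K/(1-C_1)$. We call $W_n\equiv J$ the *server case*, where $t_W=1$.

**Mixing Time and Memory:** A stream is *unbiased* if each $X_n$ has the target law. It has *mixing time* $m\in\{1,2,\dots,\infty\}$ if, for all $k\le n$ and all possible $x$,
$$d_{\rm TV}\big(\mathrm{Law}(X_n\mid X_{0:k}=x),\ \mathrm{Law}(X_n)\big)\le4^{-\lfloor(n-k)/m\rfloor}.$$
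Every stream satisfies this with $m=\infty$. A Markov chain with $\max_{x,y}d_{\rm TV}(P^m(x,\cdot),P^m(y,\cdot))\le1/4$ satisfies it from any initial law.

Mixing time describes shuffling poorly, so we use a finer quantity. A *decoupled copy at time $n$* is a sequence $Y^n_{0:n}$, on the same probability space as $X$, that has the law of $X_{0:n}$ and is independent of $X_n$. The stream has *memory* $\tau\ge1$ if there are decoupled copies such that, for all functions $u_k\ge0$,
$$\sum_{n<T}\Big\|\sum_{k<n}\mathbb 1\{X_k\ne Y^n_k\}\big(u_k(X_{0:k})+u_k(Y^n_{0:k})\big)\Big\|_2^2\le\tau^2\sum_{k<T}\|u_k(X_{0:k})\|_2^2.\tag{3}$$
Informally, $\tau$ counts the past samples that must be changed to make the past independent of the present.

**Lemma 2.4.** *(a) A stream with mixing time $m$ has decoupled copies such that, for $k\le n$ and $u\ge0$,*
$$\big\|\mathbb 1\{X_{0:k}\ne Y^n_{0:k}\}\big(u(X_{0:k})+u(Y^n_{0:k})\big)\big\|_2\le2\cdot2^{-\lfloor(n-k)/m\rfloor}\|u(X_{0:k})\|_2.\tag{4}$$
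*In particular, it has memory $4\min\{m,T\}$.*

*(b) Random reshuffling has memory $2$, for any dataset size.*

The proof is in Appendix A.

## 3 Finite-Time Analysis of UD-SGD

**Influence of One Agent:** To *decouple agent $i$ at time $n$*, run (1) again with $X^i$ replaced by a decoupled copy $Y$, built from $X^i$ and fresh randomness. Keep the other streams and the matrices, and mark the new run with primes. It has the law of the original run and is independent of $X^i_n$.

**Lemma 3.1.** *Suppose that all maps $\theta\mapsto\theta-\gamma\nabla F_j(\theta,x)$ are $\rho$-Lipschitz. Write the local step of agent $i$ as $A_k(\theta^i_k)-\gamma e_k$, with $A_k$ deterministic and $\rho$-Lipschitz. Then, for $t\le n+1$,*
$$\|\theta_t-\theta'_t\|\le\frac\gamma N\sum_{k<t}\rho^{t-1-k}\,\mathbb 1\{X^i_k\ne Y_k\}\big(\|e_k\|+\|e'_k\|\big).$$

The factor $1/N$ holds for every communication pattern.

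**Agent-Wise Error Bound:** Under Assumption 2.1, put $\rho=1-\gamma\mu$, $\omega_n=\rho^{T-1-n}$ and $w=\sum_{n<T}\omega_n^2$. Thus $w=T$ if $\mu=0$, and $w\le1/(\gamma\mu(2-\gamma\mu))$ otherwise.

Noise and heterogeneity are measured only at $\theta^*$:
$$z^i_n=\mathbb E\nabla F_i(\theta^*,X^i_n),\qquad \xi^i_n=\nabla F_i(\theta^*,X^i_n)-z^i_n,$$
$$\sigma_i=\max_n\|\xi^i_n\|_2,\qquad \zeta^2=\max_n\frac1N\sum_i\|z^i_n\|^2.$$
Let $\tau_i$ be a memory of stream $i$. The long-run variance of its noise, and the size of the predictable part, are
$$v_i=\frac1w\max_{t\le T}\Big\|\sum_{n<t}\omega_n\xi^i_n\Big\|_2^2,\qquad q_i=\max_{k<t\le T}\Big\|\,\mathbb E\Big[\sum_{n=k}^{t-1}\rho^{k-n}\xi^i_n\,\Big|\,X^i_{0:k}\Big]\Big\|_2^2.$$
The cost of agent $i$ and the cost of the network are
$$\Gamma_i=\min\Big\{v_i+8\gamma Lq_i,\ \ 4\tau_i\sigma_i^2\Big(1+\frac{2\gamma L\tau_i}N\Big)\Big\},\qquad \Psi=t_W^2\zeta^2+\frac{t_W}N\sum_i\min\{\tau_i,t_W\}\sigma_i^2.$$
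In the server case, set $\Psi=0$. Finally, let
$$\beta=\gamma\sum_{n<T}\omega_n\|\bar z_n\|,\qquad \varepsilon=\frac1{NT}\sum_i\sum_{n<T}d_{\rm TV}(\mathrm{Law}(X^i_n),\pi_i).$$
Both vanish for unbiased streams.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold and let $\gamma\le1/(10Lt_W)$. Set*
$$Q=\rho^{2T}D^2+w\gamma^2\Big(\frac1{N^2}\sum_i\Gamma_i+18\gamma L\Psi\Big),\qquad S=(\sqrt Q+2\beta)^2.$$
*(a) We have $\mathbb E\|\theta_T-\theta^*\|^2\le S$.*

*(b) If $\mu=0$ and $\gamma L\max_i\tau_i\le N/3$, then $\hat\theta=\frac1T\sum_{n<T}\theta_n$ satisfies*
$$\mathbb Ef(\hat\theta)-f(\theta^*)\le\Big(\frac1{\gamma T}+\frac{L\varepsilon}2\Big)S+\frac{2L\gamma^2}{N^3}\sum_i\tau_i^2\sigma_i^2.$$

The proof is in Appendix B. In part (a), the samplers do not restrict the step size at all. In part (b), the restriction is $N$ times weaker than the usual $\gamma L\max_i\tau_i\lesssim1$.

**Corollary 3.3.** *For unbiased streams, $\mu=0$ and a suitable $\gamma$,*
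$$\mathbb Ef(\hat\theta)-f(\theta^*)\le C\Bigg[\frac DN\sqrt{\frac{\sum_i\tau_i\sigma_i^2}T}+\frac{LD^2}T\Big(\frac{\max_i\tau_i}N+t_W\Big)+\Big(\frac{L\Psi D^4}{T^2}\Big)^{1/3}\Bigg].$$

**Remark 1.** For i.i.d. streams, this is the rate of [2]. By Lemma 2.4(b), the same rate holds under random reshuffling after any number of epochs. For a single agent, Liu [16] proved that reshuffling is never worse than SGD.

**Minimax Rate:** Fix $L,D,T$ and pairs $(m_i,\sigma_i)$ with $m_i<\infty$. Consider all instances, in any dimension, that satisfy Assumption 2.1 with $\mu=0$. The streams are independent stationary ergodic Markov chains, with mixing times $m_i$ and gradient variances at most $\sigma_i^2$ at $\theta^*$.

An estimator may know the transition matrices. It sees the states $X^i_n$ and the entire functions $F_i(\cdot,X^i_n)$ for $n<T$. Its computation and communication are unrestricted.

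**Theorem 3.4.** *The minimax value of $\mathbb Ef(\hat\theta)-f(\theta^*)$ over this class lies between $c$ and $C$ times (2). When (2) is smaller than $LD^2$, the upper bound is attained by server UD-SGD with each sample used for $N$ consecutive steps. One step per sample suffices if $\max_i\min\{m_i,T\}\ge N$.*

The proof is in Appendix C.

**Remark 2.** Suppose that $N-1$ agents sample i.i.d., one has mixing time $m$, and all have the same $\sigma$. For $m\le N$, the slow agent changes the rate in Corollary 3.3 only by a constant factor. If it never moves at all, it adds only $(LD^2+D\sigma)/N$ to (2).

**Exact Contribution of Each Agent:** Worst-case bounds do not give the error of a particular system. The next result does.

Let $\mu>0$, and let the streams be unbiased, with mixing times $m_i\le\infty$ and $\|\xi^i_n\|\le\hat\sigma_i$ surely. Suppose that $\mathbf H=\nabla^2f(\theta^*)$ satisfies
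$$\|\nabla f(\theta)-\mathbf H(\theta-\theta^*)\|\le\Lambda\|\theta-\theta^*\|^2\quad\text{for all }\theta.$$
With $\tilde m_i=\min\{m_i,1/(\gamma\mu)\}$ and $\hat\sigma^2=\frac1N\sum_i\hat\sigma_i^2$, define
$$Z^i_n=-\frac\gamma N\sum_{k<n}(I-\gamma\mathbf H)^{n-1-k}\xi^i_k,\qquad \mathcal V=\frac\gamma{\mu N^2}\sum_i\tilde m_i\hat\sigma_i^2,\qquad \alpha^2=\frac{\gamma L^2}{\mu N^2}\sum_i\tilde m_i.$$

**Theorem 3.5.** *In this setting, let Assumptions 2.1–2.3 hold and let $\alpha\le1$. In the server case with $\gamma\le1/L$, for every $n$,*
$$\Big\|\theta_n-\theta^*-\sum_iZ^i_n\Big\|_2\le\rho^nD+C\Big(\sqrt{\alpha\mathcal V}+\frac{\Lambda\mathcal V}\mu\Big).$$
*On a general network with $\gamma\le\mu/(10L^2t_W)$, the bound holds with the additional term $C\frac L\mu\gamma t_W(\zeta+\hat\sigma+L\sqrt{\mathcal V})$.*

The proof is in Appendix D. The $Z^i_n$ are independent and centered. Hence the root-mean-square error equals $(\sum_i\mathbb E\|Z^i_n\|^2)^{1/2}$ up to the displayed remainder, from above and from below.

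**Remark 3.** Apart from the transient $\rho^nD$, the remainder is of lower order in two regimes.

- For fixed agents with finite mixing times and $\gamma\to0$, it is $O(\gamma^{3/4})$, against the CLT scale $\gamma^{1/2}$. This is the constant-step analogue of the regime in [1].
- We always have $\alpha\le L/(\mu\sqrt N)$. So in the server case the remainder is $O(N^{-3/4})$, against the scale $N^{-1/2}$, uniformly in time and in the mixing times.

The additive law therefore holds for a large population even if no agent has mixed.

**Nonconvex Losses:** We now drop convexity.

**Theorem 3.6.** *Let Assumptions 2.2 and 2.3 hold, with unbiased streams of mixing times $m_i$. Let every $F_i(\cdot,x)$ be $L$-smooth, and let $f(\theta_0)-\inf f\le\Delta$. Suppose that, everywhere,*
$$\|\nabla F_i(\theta,x)-\nabla f_i(\theta)\|\le\hat\sigma_i,\qquad \frac1N\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\hat\zeta^2.$$
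*For $\gamma\le1/(10Lt_W)$ and $\mathcal S=\{i:\gamma Lm_i>1/4\}$,*
$$\frac1T\sum_{n<T}\mathbb E\|\nabla f(\theta_n)\|^2\le C\Bigg[\frac\Delta{\gamma T}+\frac{\gamma L}{N^2}\sum_{i\notin\mathcal S}m_i\hat\sigma_i^2+\Big(\frac1N\sum_{i\in\mathcal S}\hat\sigma_i\Big)^2+(\gamma Lt_W)^2(\hat\zeta^2+\hat\sigma^2)\Bigg].$$

One slow agent is again nearly harmless. However, the errors of many slow agents no longer cancel, although their streams are independent.

**Proposition 3.7.** *For all $N\ge2$, $m\ge1$ and $L,\hat\sigma>0$, there is a server instance of Theorem 3.6 with $m_i=m$, $\hat\sigma_i=\hat\sigma$, $\theta_0=0$ and $f_i=\frac{cL}2\|\theta\|^2$ that has the following property. For every $\gamma\le1/L$, surely,*
$$\|\nabla f(\theta_n)\|\ge c\hat\sigma\qquad\text{whenever}\quad\frac{C\log N}{\gamma L}\le n\le m.$$

Both proofs are in Appendix E. Take $\gamma Lm$ of order $\log N$. For strongly convex samples with the same constants, Theorem 3.2(a) would give $\mathbb E\|\nabla f(\theta_n)\|^2=O(\hat\sigma^2\log N/N)$. So convexity of the samples cannot be weakened to strong convexity of the $f_i$. Also, the threshold defining $\mathcal S$ is sharp up to a factor $\log N$.

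## 4 Examples

The following estimates translate Theorem 3.2 into familiar quantities. They are proved in Appendix F.

**Proposition 4.1.** *Let $\gamma L\le1/10$ and $T\ge1/(\gamma L)$, and take $\tau_i$ from Lemma 2.4.*

*(a) Suppose that agent $i$ follows a stationary ergodic chain, and let $\mathbf U_i$ be the asymptotic covariance matrix of $\nabla F_i(\theta^*,X^i_n)$. Then $\Gamma_i\le\operatorname{Tr}\mathbf U_i+C\gamma Lm_i^2\sigma_i^2$.*

*(b) If agent $i$ uses random reshuffling and $\mu=0$, then $\Gamma_i\le C\sigma_i^2\min\{1,\gamma L|\mathcal X_i|\}$.*

*(c) Suppose that all agents follow ergodic chains with stationary laws $\pi_i$ and $\max_{x,y}d_{\rm TV}(P_i^{m_i}(x,\cdot),P_i^{m_i}(y,\cdot))\le1/4$, from arbitrary initial states. Let $\hat\sigma_i=\max_x\|\nabla F_i(\theta^*,x)-\nabla f_i(\theta^*)\|$. Then*
$$\beta\le\frac{3\gamma}N\sum_i\hat\sigma_i\min\{m_i,T\},\qquad \varepsilon\le\frac2N\sum_is_i.$$

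By (a), for $\mu>0$ the leading term in Theorem 3.2(a) is $\frac\gamma{2\mu N^2}\sum_i\operatorname{Tr}\mathbf U_i$. When $\mathbf H=\mu I$, this agrees with the CLT of [1], constant included. By (c), a nonstationary start costs only averages over the agents.

## 5 Conclusion

For smooth convex losses, the slowest agent does not set the pace of distributed learning. Formula (2) gives the statistical price of every agent's sampler at every horizon, and UD-SGD pays no more than this price. Without convexity, one slow agent remains cheap, but a large slow group can act as a single bias.

## Appendix A: Proofs of Lemmas 2.4 and 3.1

**Lemma 2.4(a).** We use a maximal agreement coupling (see [17]). Let $p$ be the law of $X_{0:n}$, and let $p_y$ be its law given $X_n=y$. View both as masses on the leaves of the tree of prefixes.

Match as much mass as possible at each leaf. Then move towards the root, and at each node match as much as possible of the unmatched mass below it. The mass matched with both ends below a prefix $x$ is then $\min\{p_y(x),p(x)\}$.

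Given $X_n=y$, draw $(X_{0:n},Y_{0:n})$ from this coupling. The conditional law of $Y$ is $p$ for every $y$, so $Y$ is a decoupled copy. Moreover,
$$\mathbb P(X_{0:k}=Y_{0:k}=x)=p(x)\sum_y\min\{\mathbb P(X_n=y\mid X_{0:k}=x),\mathbb P(X_n=y)\}\ge p(x)\big(1-4^{-\lfloor(n-k)/m\rfloor}\big).$$
So the two prefixes differ with probability at most $4^{-\lfloor(n-k)/m\rfloor}$, conditionally on either of them. This gives (4). The triangle inequality and Young's convolution inequality then give (3), because $2\sum_{s=1}^{T-1}2^{-\lfloor s/m\rfloor}\le4\min\{m,T\}$.

**Lemma 2.4(b).** Let $E$ be the epoch containing $n$. Choose $U\in E$ uniformly, and obtain $Y$ from $X$ by swapping positions $n$ and $U$. Then $Y$ has the law of $X$ and is independent of $U$. Hence $X_n=Y_U$ is uniform given $Y$, and $Y$ is a decoupled copy.

Before time $n$, the sequences can differ only at $U$. So the $n$th term of (3) is at most $\frac4{|E|}\sum_{k\in E,\,k<n}\|u_k\|_2^2$. Summing over $n$ gives $\tau=2$. ∎

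**Lemma 3.1.** Let $d_k=\sum_j\|\theta^j_k-\theta'^{\,j}_k\|$. Aggregation does not increase this sum, since $W_k$ is nonnegative with unit column sums. Therefore
$$d_{k+1}\le\rho d_k+\gamma\mathbb 1\{X^i_k\ne Y_k\}(\|e_k\|+\|e'_k\|).$$
Now use $d_0=0$ and $\|\theta_t-\theta_t'\|\le d_t/N$. ∎

We record two further facts.

**A variance bound.** For deterministic scalars $a_k$,
$$\Big\|\sum_{k<T}a_k\xi^i_k\Big\|_2^2\le3\tau_i\sigma_i^2\sum_ka_k^2.\tag{5}$$
To see this, expand the square. In the cross term $\mathbb E\langle a_n\xi^i_n,\sum_{k<n}a_k\xi^i_k\rangle$, subtract the inner sum evaluated on $Y^n$; this does not change the expectation. Cauchy–Schwarz and (3), with $u_k=|a_k|\|\xi^i_k\|$, bound the sum of these terms by $\tau_i\sigma_i^2\sum_ka_k^2$.

**A consensus bound.** Let $\Theta_n$ have rows $\theta^i_n$, and put
$$\Phi_{n,k}=W_{n-1}\cdots W_k(I-J),\qquad c_n=\|(I-J)\Theta_n\|/\sqrt N.$$
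If a matrix $G$ is independent of $W_k,\dots,W_{n-1}$, then
$$\|\Phi_{n,k}G\|_2\le2e^{-(n-k)/t_W}\|(I-J)G\|_2.\tag{6}$$
Let $G_k$ have rows $\nabla F_i(\theta^i_k,X^i_k)$. Since $(I-J)\Theta_n=-\gamma\sum_{k<n}\Phi_{n,k}G_k$,
$$\|c_n\|_2\le2\gamma t_W\max_{k<n}\|(I-J)G_k\|_2/\sqrt N.\tag{7}$$

## Appendix B: Proof of Theorem 3.2 and Corollary 3.3

Translate so that $\theta^*=0$, and define
$$B_i(\theta,x)=F_i(\theta,x)-F_i(0,x)-\langle\nabla F_i(0,x),\theta\rangle-\tfrac\mu2\|\theta\|^2.$$
This function is convex and $L$-smooth, and $0\le B_i\le\frac L2\|\theta\|^2$. With $h^i_n=\nabla B_i(\theta^i_n,X^i_n)$, the local step is $\rho\theta^i_n-\gamma(z^i_n+\xi^i_n+h^i_n)$. So $y_n=\rho^{T-n}\theta_n$ satisfies
$$y_{n+1}=y_n-\gamma\omega_n(\bar z_n+\bar\xi_n+\bar h_n).\tag{8}$$

Let $R=\max_{n\le T}\|y_n\|_2$, which is finite because the datasets are finite. Fix $t\le T$, and write $[a]^2=\sum_{n<t}\omega_n^2\|a_n\|_2^2$ for a random sequence $a$. Put
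$$\mathsf H=\frac1N\sum_i[h^i]^2\ \ge[\bar h]^2,\qquad \mathsf B=\frac1N\sum_i\sum_{n<t}\omega_n^2\,\mathbb EB_i(\theta_n,X^i_n).$$

Gradient steps are $\rho$-Lipschitz because $\gamma\le1/L$. Apply Lemma 3.1 with $A_k(\theta)=\rho\theta-\gamma z^i_k$ and $e_k=\xi^i_k+h^i_k$. Given the other streams and the matrices, $e_k$ is a function of $X^i_{0:k}$. So (3), with $u_k=\omega_k\|e_k\|\mathbb 1\{k<t\}$, gives
$$\Big(\sum_{n<t}\|y_n-y^{(i)}_n\|_2^2\Big)^{1/2}\le\frac{\gamma\tau_i}N\big(\sigma_i\sqrt w+[h^i]\big).\tag{9}$$
Here $y^{(i)}_n$ comes from decoupling agent $i$ at time $n$.

### B.1 Descent

For $B=B_i(\cdot,X^i_n)$, smoothness and convexity give
$$\langle h^i_n,\theta^i_n\rangle\ge B(\theta^i_n)+\tfrac1{2L}\|h^i_n\|^2,\qquad \langle h^i_n,\theta_n-\theta^i_n\rangle\ge B(\theta_n)-B(\theta^i_n)-\tfrac L2\|\theta_n-\theta^i_n\|^2.$$
Adding and averaging, we get
$$\sum_{n<t}\omega_n^2\,\mathbb E\langle\bar h_n,\theta_n\rangle\ge\mathsf B+\frac{\mathsf H}{2L}-\frac L2[c]^2.$$
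Also,
$$\|y_{n+1}\|^2\le\|y_{n+1}+\gamma\omega_n\bar z_n\|^2+2\gamma\omega_n\|\bar z_n\|\|y_{n+1}\|.$$
Expand the first term by (8), use $y_n=\rho\omega_n\theta_n$, and sum over $n<t$. The noises of different agents are independent and centered, so
$$\|y_t\|_2^2+2\gamma\rho\mathsf B+\frac{\gamma\rho}L\mathsf H\le\rho^{2T}D^2+2\beta R+\gamma^2\mathsf H+\gamma L[c]^2+\sum_iE_i,\tag{10}$$
where
$$E_i=\sum_{n<t}\mathbb E\Big[-\frac{2\gamma\omega_n}N\langle\xi^i_n,y_n\rangle+\frac{\gamma^2\omega_n^2}{N^2}\|\xi^i_n\|^2+\frac{2\gamma^2\omega_n^2}N\langle\xi^i_n,\bar h_n\rangle\Big].$$

### B.2 Sampling terms

We treat each agent according to which entry attains the minimum in $\Gamma_i$.

*First entry.* Put $p^i_k=\mathbb E[\sum_{n=k}^{t-1}\rho^{k-n}\xi^i_n\mid X^i_{0:k}]$. Substitute $y_n=y_0-\gamma\sum_{k<n}\omega_k(\bar z_k+\bar\xi_k+\bar h_k)$ into $E_i$. The vector $\bar h_k$ depends on stream $i$ only through $X^i_{0:k}$, and $\omega_n=\rho^{k-n}\omega_k$. Hence
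$$E_i=\frac{\gamma^2}{N^2}\Big\|\sum_{n<t}\omega_n\xi^i_n\Big\|_2^2+I_i\le\frac{w\gamma^2v_i}{N^2}+I_i,\qquad I_i:=\frac{2\gamma^2}N\sum_{k<t}\omega_k^2\,\mathbb E\langle p^i_k,\bar h_k\rangle.$$

*Second entry.* Put $p^i_k=\xi^i_k$, and define $I_i$ by the same formula. Since $\mathbb E\langle\xi^i_n,y^{(i)}_n\rangle=0$, Cauchy–Schwarz and (9) give
$$\begin{aligned}E_i-I_i&\le\frac{w\gamma^2\sigma_i^2}{N^2}+\frac{2\gamma^2\tau_i\sigma_i\sqrt w}{N^2}\big(\sigma_i\sqrt w+[h^i]\big)\\&\le\frac{w\gamma^2\sigma_i^2}{N^2}\Big(1+2\tau_i+\frac{8\gamma L\tau_i^2}N\Big)+\frac\gamma{8LN}[h^i]^2.\end{aligned}$$

In both cases, the $p^i_k$ are centered and independent across agents. Thus
$$\sum_iI_i\le2\gamma^2[\bar p][\bar h]\le\frac\gamma{8L}\mathsf H+\frac{8L\gamma^3}{N^2}\sum_i[p^i]^2.$$
Here $[p^i]^2\le wq_i$ in the first case, and $[p^i]^2\le w\sigma_i^2$ in the second. Since $1+8\gamma L\le2\tau_i$, we obtain
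$$\sum_iE_i\le\frac{w\gamma^2}{N^2}\sum_i\Gamma_i+\frac\gamma{4L}\mathsf H.\tag{11}$$

### B.3 Consensus error

In the server case, $c_n=0$. In general, let $z_k,\xi_k,h_k$ be the matrices with rows $z^i_k,\xi^i_k,h^i_k$. Then
$$(I-J)\Theta_n=-\gamma\sum_{k<n}\rho^{n-1-k}\Phi_{n,k}(z_k+\xi_k+h_k).$$
We bound the three parts using (6).

- The $z$-part has $L^2$ norm at most $2\gamma t_W\sqrt N\zeta$.
- For the $h$-part, use $\omega_n\rho^{n-1-k}=\omega_k/\rho$ and Young's convolution inequality. Its $[\cdot]$ norm is at most $2\gamma t_W\sqrt{N\mathsf H}/\rho$.
- Given the matrices, the agents' contributions to the $\xi$-part are orthogonal. By (5), applied to each row, the contribution of agent $i$ has second moment at most $3\gamma^2\tau_i\sigma_i^2\sum_{s\ge1}4e^{-2s/t_W}\le6\gamma^2\tau_it_W\sigma_i^2$. By the triangle inequality, it is also at most $4\gamma^2t_W^2\sigma_i^2$.

Since $\rho\ge0.9$ and $\gamma Lt_W\le0.1$,
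$$[c]^2\le18w\gamma^2\Psi+\frac{12\gamma^2t_W^2}{\rho^2}\mathsf H\le18w\gamma^2\Psi+\frac{0.15}{L^2}\mathsf H.\tag{12}$$

### B.4 Part (a)

Insert (11) and (12) into (10). The net coefficient of $\gamma\mathsf H/L$ on the left is at least $0.9-0.1-0.25-0.15=0.4$. So, for every $t\le T$,
$$\|y_t\|_2^2+2\gamma\rho\mathsf B+\frac{2\gamma}{5L}\mathsf H\le Q+2\beta R.\tag{13}$$
Hence $R^2\le Q+2\beta R$. This implies $R\le\sqrt Q+2\beta$ and $Q+2\beta R\le S$. As $y_T=\theta_T$, part (a) follows.

### B.5 Part (b) and the corollary

Now $\rho=1$ and $y_n=\theta_n$. Take $t=T$, and let $b_i(\theta)=\mathbb E_{X\sim\pi_i}B_i(\theta,X)$. Then $f-f(0)=\frac1N\sum_ib_i$.

The point $\theta^{(i)}_n$ has the law of $\theta_n$ and is independent of $X^i_n$. Therefore
$$\mathbb Eb_i(\theta_n)\le\mathbb EB_i(\theta^{(i)}_n,X^i_n)+\tfrac{LS}2\,d_{\rm TV}(\mathrm{Law}(X^i_n),\pi_i).$$
A nonnegative $L$-smooth function $B$ satisfies $\|\nabla B\|^2\le2LB$, and hence $B(\theta')\le2B(\theta)+L\|\theta'-\theta\|^2$. Together with (9), this gives
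$$\sum_{n<T}\big(\mathbb Ef(\theta_n)-f(0)\big)\le2\mathsf B+\frac{2L\gamma^2}{N^3}\sum_i\tau_i^2\big(T\sigma_i^2+[h^i]^2\big)+\frac{LST\varepsilon}2.$$
Since $\gamma L\tau_i\le N/3$, the terms with $[h^i]^2$ total at most $2\mathsf H/(9L)$. By (13), $2\mathsf B+2\mathsf H/(9L)\le S/\gamma$. Jensen's inequality proves (b).

For unbiased streams, the bound in (b) is at most
$$\frac{D^2}{\gamma T}+\frac{8\gamma}{N^2}\sum_i\tau_i\sigma_i^2+18L\gamma^2\Psi.$$
Corollary 3.3 follows with
$$\gamma=\min\Bigg\{\frac1{10Lt_W},\ \frac N{3L\max_i\tau_i},\ \frac{DN}{\sqrt{T\sum_i\tau_i\sigma_i^2}},\ \Big(\frac{D^2}{LT\Psi}\Big)^{1/3}\Bigg\}.\qquad∎$$

## Appendix C: Proof of Theorem 3.4

**Upper bound.** The output $\theta_0$ has excess risk at most $LD^2/2$.

Alternatively, repeat every sample $r$ times. The new streams are unbiased, with horizon $rT$ and mixing times $rm_i$. By Lemma 2.4, they have memories $4rTs_i$. In the server case, Corollary 3.3 bounds the risk by
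$$C\Big[\frac DN\sqrt{\sum_is_i\sigma_i^2}+\frac{LD^2}N\max_is_i+\frac{LD^2}{rT}\Big].$$
The last term is at most the second when $r\max_i\min\{m_i,T\}\ge N$. This always holds for $r=N$.

**Lower bound.** We hide information in unvisited states; compare the i.i.d. lower bounds in [18]. Let $\theta_0=0$.

Give agent $i$ the uniform law on $M_i=\lceil6/s_i\rceil\le7/s_i$ states. At each step, its state is redrawn uniformly with probability $\min\{1,2/m_i\}$ and is kept otherwise. This chain has mixing time $m_i$. In expectation it visits at most $1+2T/m_i\le3/s_i$ states. By symmetry, each state is unvisited with probability at least $1/2$.

Draw independent uniform signs $\epsilon_{i,x}$. In both instances below, $\|\theta^*\|=D$, and each coordinate of $\theta^*$ is a fixed multiple of one sign. If its state is unvisited, that sign is independent of the observations. So every estimator has $\mathbb E\|\hat\theta-\theta^*\|^2\ge D^2/2$.

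*Instance 1.* Let $G^2=N^{-2}\sum_i\sigma_i^2/M_i$, and suppose $G>0$. Put $\lambda=\min\{L,G/D\}$ and $a=\lambda D/G\le1$. Index the coordinates by pairs $(i,x)$, and set
$$F_i(\theta,x)=\tfrac\lambda2\|\theta\|^2-a\sigma_i\epsilon_{i,x}\theta_{i,x}.$$
The gradient variance is at most $\sigma_i^2$, and $\theta^*_{i,x}=a\sigma_i\epsilon_{i,x}/(\lambda NM_i)$. Since $f(\theta)-f(\theta^*)=\frac\lambda2\|\theta-\theta^*\|^2$, the risk is at least $\frac14\min\{LD^2,GD\}$. Finally, $G^2\ge\sum_is_i\sigma_i^2/(7N^2)$.

*Instance 2.* Let $i$ maximize $s_i$. Set
$$F_i(\theta,x)=\tfrac L2\big(\theta_x-\epsilon_{i,x}D/\sqrt{M_i}\big)^2,$$
and let all other losses vanish. There is no gradient noise at $\theta^*$, and $f(\theta)=\frac L{2NM_i}\|\theta-\theta^*\|^2$. So the risk is at least $LD^2s_i/(28N)$.

The larger of these two bounds is at least $c$ times (2). ∎

## Appendix D: Proof of Theorem 3.5

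Let $\theta^*=0$. The runs started at $\theta_0$ and at $0$ are within $\rho^nD$ of each other, so we may take $\theta_0=0$. Write $Z_n=\sum_iZ^i_n$.

**Step 1: $\|Z_n\|_4^2\le C\mathcal V$.** If $\gamma\mu m_i>1$, treat $Z^i_n$ as a single martingale increment. Its norm is at most $\hat\sigma_i/(\mu N)$.

Otherwise, cut $\{0,\dots,n-1\}$ into blocks of length $m_i$, numbered $j=0,1,\dots$ backwards from $n-1$. Reveal the blocks chronologically. Revealing block $j$ changes the conditional mean of a term $\xi^i_k$ in block $l\le j$ by at most $C\hat\sigma_i4^{l-j}$. So the martingale increment of $Z^i_n$ is at most
$$C\,\frac{\gamma m_i\hat\sigma_i}N\sum_{l\le j}\rho^{lm_i}4^{l-j}.$$
By Young's convolution inequality, the squared increments sum to at most
$$\frac{C(\gamma m_i\hat\sigma_i/N)^2}{1-\rho^{2m_i}}\le\frac{C\gamma m_i\hat\sigma_i^2}{\mu N^2}.$$

Concatenate these independent martingales. The squared increments $\|d_j\|^2$ then sum to at most $C\mathcal V$. Burkholder's inequality for Hilbert-space martingales [21] states that $\|\sum d_j\|_4\le3\|(\sum\|d_j\|^2)^{1/2}\|_4$, which proves the claim.

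**Step 2: the server case.** Let $\delta_n=\theta_n-Z_n$. Over any finite horizon, put $x=\max_n\|\delta_n\|_2$ and $z=\max_n\|Z_n\|_2\le C\sqrt{\mathcal V}$. Define
$$\eta^i_n(\theta)=\nabla F_i(\theta,X^i_n)-\nabla f_i(\theta)-\xi^i_n.$$
This map is $2L$-Lipschitz, vanishes at $0$, and is centered for fixed $\theta$.

With $u_n=\nabla f(Z_n)-\mathbf HZ_n+\bar\eta_n(Z_n)$, we have
$$Z_{n+1}=Z_n-\frac\gamma N\sum_i\nabla F_i(Z_n,X^i_n)+\gamma u_n.$$
Thus $\|\delta_{n+1}+\gamma u_n\|\le\rho\|\delta_n\|$, and so
$$\|\delta_{n+1}\|^2\le\rho^2\|\delta_n\|^2-2\gamma\langle\delta_{n+1},u_n\rangle.\tag{14}$$

Decouple agent $i$ at time $n$, and put $a_i=\gamma\tilde m_i/N$. Note that $\sum_{s\ge0}\rho^s2^{-\lfloor s/m_i\rfloor}\le2\tilde m_i$. Lemma 3.1, with $e_k$ as in Appendix B, and (4) give
$$\|\theta_{n+1}-\theta'_{n+1}\|_2\le4a_i\big(\hat\sigma_i+L(z+x)\big).$$
By (4), $\|Z_n-Z'_n\|_2$ and $\|Z_{n+1}-Z'_{n+1}\|_2$ are both at most $4a_i\hat\sigma_i$.

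Keep the original sample $X^i_n$ in $\eta^i_n$. Then $\mathbb E\langle\delta'_{n+1},\eta^i_n(Z'_n)\rangle=0$, so
$$|\mathbb E\langle\delta_{n+1},\eta^i_n(Z_n)\rangle|\le2Lz\|\delta_{n+1}-\delta'_{n+1}\|_2+2Lx\|Z_n-Z'_n\|_2\le CLa_i(\hat\sigma_i+Lz)(z+x).$$
We have $\frac1N\sum_ia_i=\mu\alpha^2/L^2$. By Cauchy–Schwarz, $\frac1N\sum_ia_i\hat\sigma_i\le\mu\alpha\sqrt{\mathcal V}/L$. By Step 1, $\|\nabla f(Z_n)-\mathbf HZ_n\|_2\le C\Lambda\mathcal V$.

Take expectations in (14) and maximize over $n$. Using $1-\rho^2\ge\gamma\mu$ and $\alpha\le1$, we obtain
$$x^2\le C\big(x\Lambda\mathcal V/\mu+\alpha\sqrt{\mathcal V}\,x+\alpha\mathcal V\big).$$
Hence $x\le C(\sqrt{\alpha\mathcal V}+\Lambda\mathcal V/\mu)$.

**Step 3: general networks.** Let $c_*=\max_n\|c_n\|_2$. The network average follows the server recursion, with an error of norm at most $\gamma Lc_n$ at step $n$. So it stays within $L^2$ distance $Lc_*/\mu$ of the server run. By (7),
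$$c_*\le2\gamma t_W\big(\zeta+\hat\sigma+L(z+x)+L(1+L/\mu)c_*\big).$$
The step-size condition gives $c_*\le4\gamma t_W(\zeta+\hat\sigma+L(z+x))$. Thus
$$\frac{Lc_*}\mu\le\frac{4L}\mu\gamma t_W(\zeta+\hat\sigma+Lz)+0.4x,$$
which completes the proof. ∎

## Appendix E: Proofs of Theorem 3.6 and Proposition 3.7

### E.1 Theorem 3.6

Let $\xi^i_n(\theta)=\nabla F_i(\theta,X^i_n)-\nabla f_i(\theta)$, which is $2L$-Lipschitz. Put
$$g_n=\nabla f(\theta_n),\qquad \phi_n=\frac1N\sum_{i\notin\mathcal S}\xi^i_n(\theta_n),\qquad P=\frac{\gamma L}{N^2}\sum_{i\notin\mathcal S}m_i\hat\sigma_i^2.$$
Then $\theta_{n+1}=\theta_n-\gamma(g_n+\phi_n+b_n)$, where $\|b_n\|\le\frac1N\sum_{i\in\mathcal S}\hat\sigma_i+Lc_n$.

For $i\notin\mathcal S$, apply Lemma 3.1 with $\rho=1+\gamma L\le e^{1/(4m_i)}$ and $A_k(\theta)=\theta-\gamma\nabla f_i(\theta)$. By (4),
$$\|\theta_n-\theta'_n\|_2\le d_i:=C\gamma m_i\hat\sigma_i/N.$$
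Since $\mathbb E\langle\nabla f(\theta'_n),\xi^i_n(\theta'_n)\rangle=0$,
$$|\mathbb E\langle g_n,\xi^i_n(\theta_n)\rangle|\le Ld_i(\hat\sigma_i+2\|g_n\|_2).$$
Average over $i$, and use Cauchy–Schwarz with $\gamma Lm_i\le1/4$. This gives $|\mathbb E\langle g_n,\phi_n\rangle|\le C(P+\sqrt P\|g_n\|_2)$.

For distinct $i,j\notin\mathcal S$ with $\hat\sigma_i\ge\hat\sigma_j$, decoupling agent $i$ likewise gives
$$|\mathbb E\langle\xi^i_n(\theta_n),\xi^j_n(\theta_n)\rangle|\le4Ld_i\hat\sigma_i.$$
Hence $\|\phi_n\|_2^2\le N^{-2}\sum_{i\notin\mathcal S}\hat\sigma_i^2+CP$, and so $\gamma L\|\phi_n\|_2^2\le CP$.

Smoothness, $\gamma L\le1/10$ and Young's inequality now yield
$$\mathbb Ef(\theta_{n+1})\le\mathbb Ef(\theta_n)-\tfrac\gamma2\|g_n\|_2^2+C\gamma\big(P+\|b_n\|_2^2\big).$$
Finally, $\|(I-J)G_k\|/\sqrt N\le\hat\zeta+\hat\sigma+Lc_k$. So (7) gives $\|c_n\|_2\le3\gamma t_W(\hat\zeta+\hat\sigma)$. Summing over $n$ proves the theorem. ∎

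### E.2 Proposition 3.7

The iterate first records the agents' samples and then overfits to them. This mechanism resembles the nonsmooth full-batch example in [19].

**Construction.** Fix $\mu,\sigma>0$, and put $r=\sigma/(\mu N)$ and $R=Nr$. Work in $\mathbb R^N\times\mathbb R^{\{\pm1\}^N}$. For $x\in\{\pm1\}^N$, let $p_x=(rx,0)$, and let $e_x$ be the corresponding basis vector of the second factor.

Write $\theta=p_x+(t-r)e_x+u$ with $u\perp e_x$, and define
$$\psi_x(\theta)=h(t)\,\chi(\|u\|^2/t^2)\quad\text{for }t>0,\qquad \psi_x(\theta)=0\quad\text{otherwise}.$$
Here $h(t)=\int_0^t\min\{s,R\}\,ds$. The function $\chi$ is smooth and nonincreasing, equals $1$ on $[0,1/64]$, and vanishes on $[1/16,\infty)$.

The function $\psi_x$ is supported in the cone $\{\|u\|\le t/4\}$. Direct differentiation bounds its gradient by $C\min\{t,R\}$ and the operator norm of its Hessian by $C$, in any dimension. So it is $C$-smooth.

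The cones are pairwise disjoint. A common point of two of them would give
$$p_x-p_{x'}+(t-r)e_x-(t'-r)e_{x'}=u'-u.$$
The left side has squared norm at least $4r^2+(t-r)^2+(t'-r)^2>(t^2+t'^2)/2$. The right side has squared norm at most $(t^2+t'^2)/8$, a contradiction.

Let $\pi_i$ be uniform on $\{\pm1\}$, and set
$$F_i(\theta,y)=\frac\mu2\|\theta\|^2-y\Big(\sigma\theta_{(i)}+2\mu\sum_xx_i\psi_x(\theta)\Big),$$
where $\theta_{(i)}$ is the $i$th coordinate in the first factor. Then $f_i=\frac\mu2\|\theta\|^2$. By disjointness, the losses are $C\mu$-smooth and the noise is at most $C\sigma$. Choose $\mu=L/C$ and $\sigma=\hat\sigma/C$, with $C\ge1+2\|\chi'\|_\infty$. Each agent draws a fresh sign every $m$ steps, so its stream has mixing time $m$.

**Dynamics.** Let $x$ be the vector of initial signs. For $m$ steps, UD-SGD is gradient descent on
$$\frac\mu2\|\theta-p_x\|^2-2\mu\sum_{x'}\frac{\langle x,x'\rangle}N\psi_{x'}(\theta).$$
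We claim that
$$\theta_n=(1-a_n)p_x+(t_n-r)e_x,\qquad 0\le a_n\le(1-\gamma\mu)^n,\quad t_n\ge r.$$
This holds at $n=0$. Such a point lies in no cone with $x'\ne x$, because there $t'=r$ and $\|u'\|\ge r$. For $\psi_x$, we have $\nabla_u\psi_x=-\lambda u$ with $0\le\lambda\le\|\chi'\|_\infty$, and $\partial_t\psi_x\ge h'\chi\ge0$. The update is therefore
$$a_{n+1}=(1-\gamma\mu-2\gamma\mu\lambda)a_n,\qquad t_{n+1}-r=(1-\gamma\mu)(t_n-r)+2\gamma\mu\,\partial_t\psi_x,$$
which proves the claim by induction.

After $\log(8\sqrt N)/(\gamma\mu)$ steps, $\|u\|=a_nr\sqrt N\le t_n/8$, so $\chi=1$. From then on, $t_{n+1}\ge(1+\gamma\mu)\min\{t_n,R\}$. After a further $C\log N/(\gamma\mu)$ steps, $t_n\ge R$. Thus $\|\nabla f(\theta_n)\|\ge\mu(R-r)\ge\sigma/2$ until time $m$. ∎

## Appendix F: Proof of Proposition 4.1

We omit the index $i$.

**(a)** If $\gamma\mu m>1/4$, the second entry of $\Gamma$ is at most $C\gamma Lm^2\sigma^2$. So assume $\gamma\mu m\le1/4$, which gives $\rho^{-m}\le4/3$.

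Let $g(X_{0:k})=\mathbb E[\xi_{k+s}\mid X_{0:k}]$, and let $Y$ be a decoupled copy at time $k+s$. Then
$$\|g\|_2^2=\mathbb E\langle\xi_{k+s},g(X_{0:k})-g(Y_{0:k})\rangle.$$
By (4), $\|g\|_2\le4\sigma2^{-s/m}$. It follows that $\sqrt q\le4\sigma\sum_s(2/3)^{s/m}\le Cm\sigma$.

It also follows that $r_s=\mathbb E\langle\xi_0,\xi_s\rangle$ satisfies $\sum_ss|r_s|\le Cm^2\sigma^2$. We have $\operatorname{Tr}\mathbf U=r_0+2\sum_{s\ge1}r_s$. Using $1-\rho^s\le\gamma\mu s$,
$$\Big\|\sum_{n<t}\omega_n\xi_n\Big\|_2^2=\sum_{n<t}\omega_n^2\Big(r_0+2\sum_{s=1}^n\rho^sr_s\Big)\le w\operatorname{Tr}\mathbf U+2(\gamma\mu w+1)\sum_ss|r_s|.$$
Now $\gamma\mu w\le1$, and $T\ge1/(\gamma L)$ gives $w\ge c/(\gamma L)$. This proves (a).

**(b)** The noise sums to zero over a full epoch. Distinct positions within an epoch are nonpositively correlated, and different epochs are independent. So the sum over any interval has second moment at most $2|\mathcal X|\sigma^2$. Thus $Tv$ and $q$ are both at most $2|\mathcal X|\sigma^2$. Combine this with $\tau=2$.

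**(c)** We have $d_{\rm TV}(\mathrm{Law}(X_n),\pi)\le4^{-\lfloor n/m\rfloor}$, and these bounds sum to at most $\frac43\min\{m,T\}$. Also, $\|z_n-\nabla f_i(\theta^*)\|$ is at most $2\hat\sigma$ times this distance. Average over the agents and use $\nabla f(\theta^*)=0$. ∎

## Appendix G: Limitations

1. Step sizes are constant, and the tuned choice uses the problem parameters.
2. Theorem 3.4 is dimension-free and concerns stationary chains. We do not claim that the terms for nonstationary starts, or the amounts of computation and communication, are optimal.
3. Theorem 3.2 applies to self-repellent random walks, but we have not evaluated $v_i$ and $q_i$ for them.
4. Proposition 3.7 uses dimension exponential in $N$. It is a statement about UD-SGD, not about all algorithms.
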